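\documentclass[11pt,reqno]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[sf,bf,compact]{titlesec}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}

\title{An Elementary Proof of Concentration for Sample Cross-Covariances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives a short, self-contained proof of the dimension-free bounds of Chen and Sanz-Alonso for sample cross-covariance matrices. Evaluating the error at two independent Gaussian vectors yields a moment estimate that contains the sub-Gaussian tail and expectation bounds, with explicit constants. The same estimate, together with a variance computation, gives the matching Gaussian lower bound under arbitrary correlation.
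\end{abstract}

\section{Introduction}

The accuracy with which a sample covariance matrix approximates its mean $\Sigma$ is governed by the effective rank
\[
r(\Sigma)=\frac{\tr(\Sigma)}{\|\Sigma\|},
\]
the ratio of the trace to the operator norm. Koltchinskii and Lounici \cite{KL} showed that, for $N$ independent centered sub-Gaussian observations and $u\ge1$, the operator-norm error is at most of order
\[
\|\Sigma\|\bigg(\sqrt{\frac{r(\Sigma)+u}{N}}+\frac{r(\Sigma)+u}{N}\bigg)
\]
outside an event of probability $e^{-u}$.

Chen and Sanz-Alonso \cite{CS} extended this result to paired observations $(X_i,Y_i)$, with no restriction on the dependence within a pair. They bounded
\[
\bigg\|\frac1N\sum_{i=1}^N X_iY_i^\top-\E XY^\top\bigg\|
\]
in terms of the two marginal effective ranks, and showed that the bound on the expectation is of the right order for every jointly Gaussian pair. Their argument draws on generic chaining, the majorizing measure theorem, and the Gaussian correlation inequality.

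The purpose of this note is to prove their theorem in full by computing moments. Beyond the inequalities of Markov, Jensen, Cauchy--Schwarz and Minkowski, we need only the moments of Gaussian variables and one integration by parts.

\section{Main Result}

We use $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, and put $\|Z\|_{L_p}:=(\E\|Z\|^p)^{1/p}$. For a scalar random variable, $\|Z\|_{\psi_2}:=\inf\{t>0:\E e^{Z^2/t^2}\le2\}$. A centered random vector $X$ with covariance $\Sigma_X$ is sub-Gaussian with constant $K_X$ if
\begin{equation}\label{eq:subg}
\|\langle X,v\rangle\|_{\psi_2}\le K_X\,(v^\top\Sigma_Xv)^{1/2}\qquad\text{for all }v.
\end{equation}
Centered Gaussian vectors satisfy this with $K_X=\sqrt{8/3}$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants only. Covariance matrices are nonzero and need not be invertible.

\begin{theorem}[{\cite[Theorem 2.1]{CS}}]\label{thm:main}
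Let $X\in\R^{d_X}$ and $Y\in\R^{d_Y}$ be centered, possibly dependent, sub-Gaussian vectors with constants $K_X,K_Y$ and covariances $\Sigma_X,\Sigma_Y$. Write $r_X:=r(\Sigma_X)$ and $r_Y:=r(\Sigma_Y)$. Given independent copies $(X_i,Y_i)_{i=1}^N$ of $(X,Y)$, put
\[
S:=\sum_{i=1}^N\big(X_iY_i^\top-\E XY^\top\big).
\]
Then, for each $u\ge1$, with probability at least $1-e^{-u}$,
\begin{equation}\label{eq:tail}
\frac{\|S\|}{N}\le 40\,K_XK_Y(\|\Sigma_X\|\|\Sigma_Y\|)^{1/2}
\bigg(\sqrt{\frac{r_X+r_Y+u}{N}}+\frac{\sqrt{(r_X+u)(r_Y+u)}}{N}\bigg).
\end{equation}
In expectation,
\begin{equation}\label{eq:mean}
\frac{\E\|S\|}{N}\le 28\,K_XK_Y(\|\Sigma_X\|\|\Sigma_Y\|)^{1/2}
\bigg(\sqrt{\frac{r_X+r_Y}{N}}+\frac{\sqrt{r_Xr_Y}}{N}\bigg).
\end{equation}
For a jointly Gaussian pair $(X,Y)$,
\begin{equation}\label{eq:gauss}
\frac{\E\|S\|}{N}\asymp(\|\Sigma_X\|\|\Sigma_Y\|)^{1/2}
\bigg(\sqrt{\frac{r_X+r_Y}{N}}+\frac{\sqrt{r_Xr_Y}}{N}\bigg).
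\end{equation}
\end{theorem}

Before giving the proof, we describe how it relates to earlier work.

\begin{remark}\leavevmode
\begin{enumerate}
\item In \cite{CS}, the tail bound is deduced from an inequality for product processes over arbitrary index sets. That inequality rests on a chaining bound for quadratic processes, the majorizing measure theorem, and an optimized polarization identity. Our argument is specific to the operator norm, and neither uses nor reproves that auxiliary inequality. The expectation upper bound appeared earlier in \cite{CS2}.

\item The closest precedent for our upper bound is Bahmani's proof \cite[Theorem 3]{Bah} of the effective-rank bound for sums of positive semidefinite matrices, which Zhivotovskiy \cite{Zhi} had obtained by a PAC-Bayesian argument. The plan of testing the error against a Gaussian vector and taking a moment of order comparable to the effective rank is Bahmani's. His proof uses the quadratic form $g^\top Sg$, an anti-concentration estimate for that form, symmetrization, and a moment inequality of Lata{\l}a.

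We use the bilinear form $g^\top Sh$ with independent $g$ and $h$, and need none of those three tools. The comparison of this form with the norm, Lemma~\ref{lem:three}(a), is the matrix case of a lemma of Dartois and McKenna \cite[Lemma 2.2]{DM}; see also \cite{Lat}, and \cite{LPC} for an exponential analogue. The point added here is that the two test vectors keep the two effective ranks in separate factors. A moment of order $\min\{r_X,r_Y\}+u$ then gives \eqref{eq:tail} in all regimes at once.

\item The lower bound in \cite{CS} regresses $Y$ on $X$. The correlated part is treated by the Gaussian correlation inequality and two further orthogonal decompositions, and the independent part by a theorem from \cite{CS2}. We keep from that proof the ideas of testing on a top eigenvector and of conditioning on one observation. We apply them to the \emph{second} moment, where no decomposition is needed: the variance inequality offered as intuition in \cite[Remark 2.2]{CS} suffices. The return to the first moment is the classical Paley--Zygmund device. A related step for sample covariances, based on hypercontractivity, appears in \cite[Section 9.3]{BvH}.
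\end{enumerate}
\end{remark}

Multiplying $X$ and $Y$ by positive scalars leaves $K_X,K_Y,r_X,r_Y$ unchanged. We therefore assume for the rest of the note that
\[
\|\Sigma_X\|=\|\Sigma_Y\|=1,\qquad\text{so that}\qquad \tr(\Sigma_X)=r_X\ge1,\quad \tr(\Sigma_Y)=r_Y\ge1.
\]
For $u\ge0$, set
\[
\rho(u):=\sqrt{N(r_X+r_Y+u)}+\sqrt{(r_X+u)(r_Y+u)},
\]
and note that $\rho(u)\le(1+u)\rho(0)$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Theorem~\ref{thm:moments} below states that $\|S\|_{L_u}\le14K_XK_Y\rho(u)$ for all $u\ge1$. By Markov's inequality,
\[
\mathbb P\big(\|S\|>14e\,K_XK_Y\rho(u)\big)\le e^{-u},
\]
which gives \eqref{eq:tail} because $14e<40$. The moment bound with $u=1$ gives \eqref{eq:mean}. Finally, \eqref{eq:mean} and Proposition~\ref{prop:lower} give \eqref{eq:gauss}.
\end{proof}

\section{Upper Bound}

\begin{theorem}\label{thm:moments}
In the setting of Theorem~\ref{thm:main}, with $\|\Sigma_X\|=\|\Sigma_Y\|=1$,
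\[
\|S\|_{L_u}\le14\,K_XK_Y\,\rho(u)\qquad\text{for all }u\ge1.
\]
\end{theorem}

The proof applies three elementary estimates in succession. The first replaces the norm by a bilinear form, the second is a scalar Bernstein bound that averages over the sample, and the third averages over the test vectors. All three are known, and we prove them in full.

\begin{lemma}\label{lem:three}
Let $p\ge2$ be an even integer, and let $g,h$ be independent standard Gaussian vectors of the appropriate dimensions.
\begin{enumerate}
\item[\textup{(a)}] Every deterministic matrix $M$ satisfies $p!\,\|M\|^p\le2^{p/2}\,\E(g^\top Mh)^p$.
\item[\textup{(b)}] If $(a_i,b_i)_{i=1}^N$ are independent copies of a pair $(a,b)$ of scalar random variables with finite $\psi_2$ norms, then $T:=\sum_{i=1}^N(a_ib_i-\E ab)$ satisfies
\[
\E T^p\le p!\,e^p\,(1+N/p)^{p/2}\,\|a\|_{\psi_2}^p\|b\|_{\psi_2}^p.
\]
\item[\textup{(c)}] If $0\preceq\Sigma\preceq I$, then $\E(g^\top\Sigma g)^{p/2}\le(\tr(\Sigma)+p)^{p/2}$.
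\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $m:=1\cdot3\cdots(p-1)$ be the $p$th moment of a standard normal variable, and choose a unit vector $v$ with $\|M^\top v\|=\|M\|$. Integrating first in $g$ and then in $h$,
\[
\E(g^\top Mh)^p=m\,\E\|Mh\|^p\ge m\,\E(v^\top Mh)^p=m^2\|M\|^p.
\]
Moreover, $p!=\prod_{j=1}^{p/2}(2j-1)(2j)\le2^{p/2}m^2$.

\smallskip
(b) The claim is trivial if $a$ or $b$ vanishes almost surely, so by scaling assume that both $\psi_2$ norms equal one. Then $\E e^{|ab|}\le\frac12\E(e^{a^2}+e^{b^2})\le2$. For $|t|\le1$, the exponential series gives
\[
\E e^{tab}\le1+t\,\E ab+t^2\,\E\big(e^{|ab|}-1\big)\le e^{t\E ab+t^2}.
\]
By independence, and since $p$ is even,
\[
\frac{t^p\,\E T^p}{p!}\le\E\cosh(tT)\le e^{Nt^2}.
\]
Take $t=(1+N/p)^{-1/2}$, for which $Nt^2\le p$.

\smallskip
(c) Put $Q:=g^\top\Sigma g$, so that $\E Q=\tr(\Sigma)$ and $\|\Sigma g\|^2\le Q$. For an integer $j\ge1$, apply the integration by parts formula $\E\langle g,F(g)\rangle=\E\operatorname{div}F(g)$ to the polynomial map $F(g)=Q^j\Sigma g$:
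\[
\E Q^{j+1}=\tr(\Sigma)\,\E Q^j+2j\,\E\big[Q^{j-1}\|\Sigma g\|^2\big]\le(\tr(\Sigma)+2j)\,\E Q^j.
\]
Iterating over $1\le j<p/2$ proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:moments}]
Let $p\ge2$ be even, and take $g,h$ as in Lemma~\ref{lem:three}, independent of the sample. For fixed $g$ and $h$, the variable $g^\top Sh$ is the sum $T$ in part (b), with $a=\langle X,g\rangle$ and $b=\langle Y,h\rangle$. Applying (a), then (b) with \eqref{eq:subg}, and then (c), we find
\begin{align*}
\E\|S\|^p
&\le\frac{2^{p/2}}{p!}\,\E(g^\top Sh)^p\\
&\le(\sqrt2\,e\,K_XK_Y)^p\,(1+N/p)^{p/2}\;\E(g^\top\Sigma_Xg)^{p/2}\;\E(h^\top\Sigma_Yh)^{p/2}\\
&\le(4K_XK_Y)^p\,\big[(1+N/p)(r_X+p)(r_Y+p)\big]^{p/2}.
\end{align*}

By symmetry, assume $r_X\le r_Y$. Since $r_X+u\ge2$, there is an even $p$ with $r_X+u\le p\le2(r_X+u)$. For this $p$,
\[
(1+N/p)(r_X+p)\le2(N+p)\le4(N+r_X+u),
\qquad r_Y+p\le3(r_Y+u).
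\]
As $u\le p$, we conclude that
\[
\|S\|_{L_u}\le\|S\|_{L_p}\le4\sqrt{12}\,K_XK_Y\sqrt{(N+r_X+u)(r_Y+u)}\le14\,K_XK_Y\rho(u).\qedhere
\]
\end{proof}

\section{Lower Bound}

It remains to bound $\E\|S\|$ from below for Gaussian data. Since Theorem~\ref{thm:moments} controls the third moment, a lower bound on the second moment is enough.

\begin{proposition}\label{prop:lower}
If $(X,Y)$ is centered and jointly Gaussian, with $\|\Sigma_X\|=\|\Sigma_Y\|=1$, then $\E\|S\|\gtrsim\rho(0)$.
\end{proposition}

\begin{proof}
Theorem~\ref{thm:moments} gives $\|S\|_{L_3}\le14\cdot\frac83\,\rho(3)\le150\rho(0)$, and Lemma~\ref{lem:second} below gives $\|S\|_{L_2}\ge\rho(0)/4$. By the Cauchy--Schwarz inequality applied to $\|S\|^{1/2}\cdot\|S\|^{3/2}$,
\[
\E\|S\|\ge\frac{(\E\|S\|^2)^2}{\E\|S\|^3}\gtrsim\rho(0).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:second}
Under the assumptions of Proposition~\ref{prop:lower}, $\rho(0)\le4\|S\|_{L_2}$.
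\end{lemma}

\begin{proof}
For centered jointly Gaussian scalars $a,b$, the fourth-moment formula $\E a^2b^2=\E a^2\,\E b^2+2(\E ab)^2$ of Isserlis \cite{Iss} shows that
\begin{equation}\label{eq:var}
\E a^2b^2\ge\Var(ab)\ge\E a^2\,\E b^2.
\end{equation}
Let $w$ be a unit vector with $w^\top\Sigma_Yw=1$, and write $e_j$ for the coordinate vectors. By independence of the observations and \eqref{eq:var},
\[
\E\|S\|^2\ge\E\|Sw\|^2=N\sum_j\Var\big(\langle X,e_j\rangle\langle Y,w\rangle\big)\ge Nr_X.
\]
The same argument for $S^\top$ gives $\E\|S\|^2\ge Nr_Y$. Thus $\|S\|_{L_2}\ge1$ and
\begin{equation}\label{eq:first}
\sqrt{N(r_X+r_Y)}\le\sqrt2\,\|S\|_{L_2}.
\end{equation}

Next, since $\|XY^\top\|=\|X\|\|Y\|$, another use of \eqref{eq:var} gives
\[
\E\|XY^\top\|^2=\sum_{j,k}\E\big[\langle X,e_j\rangle^2\langle Y,e_k\rangle^2\big]\ge r_Xr_Y.
\]
Now $X_1Y_1^\top=\E[S\mid X_1,Y_1]+\E XY^\top$, and $\|\E XY^\top\|\le(\|\Sigma_X\|\|\Sigma_Y\|)^{1/2}=1$ by Cauchy--Schwarz. The inequalities of Minkowski and Jensen therefore yield
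\begin{equation}\label{eq:second}
\sqrt{r_Xr_Y}\le\|X_1Y_1^\top\|_{L_2}\le\|S\|_{L_2}+1\le2\|S\|_{L_2}.
\end{equation}
Adding \eqref{eq:first} and \eqref{eq:second} completes the proof.
\end{proof}

\end{document}
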